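# Training ReLU networks for compositional functions: a conditional dichotomy by graph width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz compositional function with moderate features has a small ReLU approximation. We ask when such a network can be found if the directed acyclic graph (DAG) is known but the node functions are not. The data have an arbitrary unknown distribution, and the function may be evaluated at coordinatewise recombinations of data points. The answer is governed by a graph parameter that we call the interaction width. If the width and the input dimensions of the nonlinear nodes are bounded, a network that is accurate outside a set of small probability can be trained in time polynomial in the size of the DAG, the features and the inverse error. Conversely, assume that local pseudorandom generators with polynomial stretch exist. Then no family of DAGs of unbounded width, with arbitrary Lipschitz nodes, can be trained in polynomial time. The converse also covers evaluations at arbitrary points once a separable term and one outer node are added to each DAG. The algorithm extends to finite-horizon trajectories of control systems whose vector field can be evaluated.

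**Keywords:** ReLU neural network; Compositional functions; The curse of dimensionality; Training complexity; Branch-width

## 1. Introduction

Compositional structure is a leading explanation of why deep networks can avoid the curse of dimensionality. Building on [2,3], Gong, Kang and Fahroo [1] proved that a Lipschitz compositional function has ReLU approximations of size $W$ and error $O(W^{-2/d_{max}})$. Here $d_{max}$ is the largest input dimension of a nonlinear node, and the constant is polynomial in a few compositional features. Related approximation and estimation rates appear in [4–7]. These results rely on knowledge of the nodes, or on a global minimizer of a nonconvex loss. The authors of [1] leave open how to find networks with a guaranteed error, and how to exploit the DAG in training.

Efficient algorithms are known for some special structures. Automata and multiplicity automata can be learned from queries [8,9]. Cross approximation and adaptive sampling apply to low-rank tensor formats [10,11], and approximately low-rank models are treated in [12]. The guarantees we know of require exact finite rank, a product distribution, or a model error that is small compared with an inverse power of the rank. For Lipschitz nodes, the rank needed for accuracy $\delta$ can itself be a power of $1/\delta$. On the negative side, cryptographic lower bounds are known for particular classes of circuits and networks [13–15]. They do not say which graphs are hard.

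This paper gives a classification of the graphs in terms of their *interaction width* $w$.

1. If nonlinear nodes have at most $k\ge2$ inputs, a network of accuracy $\epsilon$ can be trained in time $(d\Lambda/\epsilon)^{O(kw)}$ after polynomial preprocessing of the DAG, for fixed $k$ and $w$. Here $d$ is the dimension and $\Lambda$ bounds the features (Theorem 1). The result is unconditional and holds for every data distribution. The algorithm evaluates the function only at recombinations of data points.
2. Under a standard cryptographic assumption, *every* DAG of large width with arbitrary Lipschitz nodes requires time $\epsilon^{-\Omega(\log w)}$ in this model. Moreover, no polynomial-time algorithm can always return networks smaller than this bound (Theorem 2). A slight enlargement of the DAG gives the same result for evaluations at arbitrary points.
3. Under the same assumption, a family of such DAGs with bounded in-degree is therefore trainable in polynomial time if and only if its width is bounded (Theorem 3).

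Thus $d_{max}$ controls the existence of small networks, while a different, global feature controls whether they can be found.

The form of the classification follows Grohe's theorem on constraint satisfaction [16]. The algorithm uses the Lovász theta function in place of linear algebra, which lets it tolerate errors that are large compared with the inverse rank. The lower bound adapts the grid-like minors of Reed and Wood [17] to directed computation.

Section 2 defines the training problem and the width. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats differential equations, and Section 6 concludes. The main cited results are stated in the Appendix.

## 2. Compositional functions and their interaction width

We use the framework of [1,2], with a scalar output and the domain $[0,1]^d$, $d\ge 2$. Write $[d]=\{1,\dots,d\}$. The letter $C$ denotes absolute constants, which may change from line to line.

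**Definition 1** (*Compositional function [1,2]*). Let $\mathcal G$ be a layered DAG with input nodes $1,\dots,d$ and one output node, which is reachable from every node. Each non-input node $v$ with $d_v$ parents carries a real function $f_v$. This function is defined on a closed hypercube of edge length $R_v$ in $\mathbb R^{d_v}$ and is $l_v$-Lipschitz in the maximum norm. Input nodes carry the identity on $[0,1]$. Ranges and domains are compatible, and the output defines $f:[0,1]^d\to\mathbb R$.

Regard the values of all nodes up to and including the layer of $v$ as free variables, within the domains of the later nodes. The *sensitivity* $s_v$ is a Lipschitz constant of the output with respect to the variable of $v$. At the output node, $s_v=1$.

Suppose that each node $v$ in a set $X$ is replaced by a function within $\epsilon_v$ of $f_v$, with values in the range of $f_v$. Making the replacements one at a time, in increasing order of layers, gives the substitution bound of [2]:

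$$
|f-\tilde f|\le\sum_{v\in X}s_v\epsilon_v. \tag{1}
$$

Some nodes of $\mathcal G$ may be *marked as linear*, meaning that their functions are affine with unknown coefficients. The other non-input nodes are *general*.

**Assumption 1.** For a positive integer $\Lambda$, we have $|f|\le\Lambda$ and $l_vR_vs_v\le\Lambda$ at every node.

Let $\mathcal F(\mathcal G,\Lambda)$ be the class of these functions. The number $\Lambda$ corresponds to the product $L_{max}R_{max}S_{max}$ in [1], except that linear and input nodes are included.

**Definition 2** (*Training*). A training algorithm receives $\mathcal G$, $\Lambda$ and $\epsilon$, where $1/\epsilon$ is a positive integer. It can draw independent samples from an unknown probability measure $\mu$ on $[0,1]^d$ and evaluate an unknown $f\in\mathcal F(\mathcal G,\Lambda)$.

- A *cross evaluation* is made at a point whose $i$th coordinate, for each $i$, is the $i$th coordinate of some drawn sample.
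- A *free evaluation* is made at such a point or at any rational point of the cube.

Real numbers are read by truncation to a requested number of binary places, and time is counted in bit operations. For all $f$ and $\mu$, the algorithm must return with probability at least $2/3$ a feedforward ReLU network with rational parameters such that

$$
\mu\{\mathbf x:\ |f(\mathbf x)-f^{NN}(\mathbf x)|>\epsilon\}\le\epsilon. \tag{2}
$$

Edges may skip layers, and the size of a network is its number of parameters. *Polynomial time* means polynomial in $|\mathcal G|$, $\Lambda$ and $1/\epsilon$.

**Remark 1.** Clipping the network to $[-\Lambda,\Lambda]$ and using accuracy $(\epsilon/4\Lambda)^p$ in (2) gives error $\epsilon$ in $L^p(\mu)$, for any fixed integer $p\ge1$. A uniform guarantee is impossible in polynomial time, even for trees. The functions $\max\{0,3\epsilon-\|\mathbf x-\boldsymbol\xi\|_\infty\}$ have a binary tree as DAG, and about $(6\epsilon)^{-d}$ of them are nonzero on pairwise disjoint sets.

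**Definition 3** (*Interaction width*). For $A\subseteq[d]$, a *link* is a pair of directed paths that end at the same node, the first starting in $A$ and the second in $A^c=[d]\setminus A$. Let $\kappa(A)$ be the largest number of links whose first paths are pairwise node-disjoint and whose second paths are pairwise node-disjoint.

Consider a tree of maximum degree at most three with leaf set $[d]$. Each edge splits the leaves into sets $A$ and $A^c$, and the width of the tree is the largest resulting $\kappa(A)$. The *interaction width* $w(\mathcal G)$ is the smallest width of such a tree.

Links are the treks of [18] in the reversed DAG, and $w(\mathcal G)$ is the branch-width of $\kappa$. Let $\mathcal D$ be the digraph consisting of $\mathcal G$, a reversed copy with nodes $v'$, and all arcs $v\to v'$. Then $\kappa(A)$ is the largest number of disjoint paths from $A$ to $(A^c)'$ in $\mathcal D$. It can be computed by maximum flow, and

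$$
\kappa(\emptyset)=0,\qquad \kappa(\{i\})\le1,\qquad \kappa(A)=\kappa(A^c),\qquad
\kappa(A\cap B)+\kappa(A\cup B)\le\kappa(A)+\kappa(B). \tag{3}
$$

For the last inequality, split each vertex of $\mathcal D$ into an arc of capacity one and take the source sides of minimum cuts for $A$ and $B$. Their intersection and union are cuts for $A\cap B$ and $A\cup B$, and cut capacity is submodular.

**Example 1.** Trees have width one. An undirected separator of $A$ from $A^c$ with $t$ nodes gives $\kappa(A)\le2t$, so bounded treewidth implies bounded width.

The air-gap torque of the power system in [1] is one linear node applied to the functions $\sin(\delta_i-\delta_j)$ and $\cos(\delta_i-\delta_j)$, for a fixed $i$. Each link has a path starting at $\delta_i$, or it ends at the output. Hence $w\le2$ for any number of generators.

In contrast, take one node for each pair of inputs, followed by a binary tree. Then $\kappa(A)\ge\min\{|A|,|A^c|\}$, so $w\ge d/3$, although every node has at most two parents.

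## 3. Training ReLU networks on DAGs of bounded width

**Theorem 1.** *Fix $k\ge2$ and $w\ge1$. Consider the DAGs with $w(\mathcal G)\le w$ whose general nodes have at most $k$ parents. The classes $\mathcal F(\mathcal G,\Lambda)$ can be trained with cross evaluations in time*

$$
C_{k,w}\left(|\mathcal G|^{C}+(d\Lambda/\epsilon)^{Ckw}\right).
$$

*The numbers of samples, evaluations and network parameters are at most $C_{k,w}(d\Lambda/\epsilon)^{Ckw}$.*

The proof uses three lemmas. An *$A$-rectangle* is a product of a subset of $[0,1]^A$ and a subset of $[0,1]^{A^c}$.

**Lemma 1.** *Let $f\in\mathcal F(\mathcal G,\Lambda)$, with $k$ as in Theorem 1. For every $A\subseteq[d]$ and integer $M\ge1$, the cube has a partition into at most $M^{k(\kappa(A)+1)}$ $A$-rectangles, on each of which $f$ varies by at most $2(\kappa(A)+1)\Lambda/M$.*

**Proof.** By Menger's theorem in $\mathcal D$, some set of at most $\kappa(A)$ nodes meets every link. Add the output node and call the result $X$. Let $\mathcal A$ and $\mathcal B$ be the sets of nodes reached from $A$ and from $A^c$, respectively, by paths containing no node of $X$. These sets are disjoint.

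Modify each $v\in X$ as follows.

- If $v$ is a general or input node, divide the interval of each argument into $M$ equal parts and round the argument to the midpoint of its part.
- If $v$ is linear, split its linear form into the sum over parents in $\mathcal A$ and the sum over the other parents. Each sum ranges over an interval of length at most $l_vR_v$. Round each in the same way.

Call the rounded numbers the *record* of $v$. There are at most $M^k$ possible records. The modified node is within $l_vR_v/M$ of $f_v$ and has values in its range. By (1), the modified function satisfies $|f-\tilde f|\le|X|\Lambda/M$.

Partition the cube according to all records in the modified computation. Since $X$ contains the output, $\tilde f$ is constant on each class. It remains to show that the classes are rectangles.

Let $\mathbf x,\mathbf x'$ have the same records, and put $\mathbf z=(\mathbf x_A,\mathbf x'_{A^c})$. We claim that:

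- nodes outside $\mathcal B$ have the same value at $\mathbf z$ and $\mathbf x$;
- nodes outside $\mathcal A$ have the same value at $\mathbf z$ and $\mathbf x'$;
- all three points have the same records.

This is clear at the inputs, and we proceed by layers. A node outside $X\cup\mathcal B$ has no parent in $\mathcal B$, and a node outside $X\cup\mathcal A$ has no parent in $\mathcal A$. This settles the nodes outside $X$. At $v\in X$, each argument or partial sum at $\mathbf z$ equals its value at $\mathbf x$ or its value at $\mathbf x'$. These two values round to the same number, which proves the claim. ♦

**Lemma 2.** *Fix $w$. If $w(\mathcal G)\le w$, one can compute in polynomial time a recursive bipartition of $[d]$ into singletons, of depth $D\le2\log_{3/2}d+2$, in which every set $A$ satisfies $\kappa(A)\le5(3w+1)$.*

**Proof.** Proposition 1(a) gives a tree of width at most $3w+1$. We repeatedly split it into subtrees by deleting edges. Recall that a tree of maximum degree at most three, with at least two distinguished leaves, has an edge with at least a third of those leaves on each side.

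If a subtree has at most four boundary edges and at least two inputs, apply this fact to its inputs. The two parts have at most five boundary edges each. If it has five boundary edges, apply the fact to those edges, regarded as pendant leaves. The two parts then have at most four boundary edges each. Discard parts without inputs.

The number of inputs shrinks by a factor of $2/3$ or better every two steps. If $A$ is the input set of a part, then $A^c$ is a union of at most five sets cut off by single edges. The bound on $\kappa(A)$ follows from (3). ♦

The next lemma is the main step. It recovers a value of a function from inaccurate values at a few recombinations, without identifying the rectangles. Its starting point is the relation between rectangles, cliques and independent sets [19], together with the use of $\vartheta$ as an efficiently computable monotone function [20].

**Lemma 3.** *Let $g:[0,1]^d\to\{-H,\dots,H\}$. Suppose that the cube has an unknown partition into at most $r$ $A$-rectangles, on each of which $g$ varies by at most $3$. Let $Q$ be a nonempty finite set of points and $\eta\ge1$ an integer.*

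*From the values $g(\mathbf q_A,\mathbf q'_{A^c})$, $\mathbf q,\mathbf q'\in Q$, one can compute a set $J\subseteq Q$ and a Boolean circuit with the following properties.*

*(a) $|J|\le CHr^8\log(2|Q|)$, and the circuit has size polynomial in $r,H,\eta$ and $\log(2|Q|)$.*

*(b) For every $\mathbf q\in Q$, if the circuit is given any integers within $\eta$ of*

$$
g(\mathbf q_A,\mathbf j_{A^c})\quad\text{and}\quad g(\mathbf j_A,\mathbf q_{A^c}),\qquad \mathbf j\in J,
$$

*it returns an integer within $2\eta+4$ of $g(\mathbf q)$.*

*The expected running time is polynomial in $|Q|,r,H$ and $\eta$.*

**Proof.** Fix an integer $t\in[-H,H]$. Give $\mathbf q\in Q$ the label $y(\mathbf q)=1$ if $g(\mathbf q)\ge t+2\eta+4$, and the label $y(\mathbf q)=-1$ if $g(\mathbf q)\le t-2\eta-4$. The other points have no label. We first construct a test that recovers all labels. If there are none, any test will do.

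*Step 1. A graph on labeled points.* Put

$$
\bar g(\mathbf q,\mathbf q')=\tfrac12\left(g(\mathbf q_A,\mathbf q'_{A^c})+g(\mathbf q'_A,\mathbf q_{A^c})\right).
$$

A list of labeled points, possibly with repetitions, defines a graph on its positions. Two positions holding $\mathbf q$ and $\mathbf q'$ are adjacent when

$$
\bar g(\mathbf q,\mathbf q')-\eta\,y(\mathbf q)-\eta\,y(\mathbf q')>t. \tag{4}
$$

No rectangle contains both labels. If $\mathbf q,\mathbf q'$ lie in one rectangle, then $|\bar g(\mathbf q,\mathbf q')-g(\mathbf q)|\le3$. Hence the positive points of a rectangle form a clique, and the negative points of a rectangle form an independent set.

Let $\vartheta$ be as in Proposition 2. By its definition, adding edges cannot increase $\vartheta$, and adding a vertex cannot decrease it. If $\mathbf v_0,\mathbf v_1,\dots$ are optimal vectors for a graph $\Gamma$, then

$$
0\le\vartheta(\Gamma)-\vartheta(\Gamma-i)\le\langle\mathbf v_0,\mathbf v_i\rangle^2\le1.
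$$

Bessel's inequality therefore gives, for every clique $K$,

$$
\sum_{i\in K}\big(\vartheta(\Gamma)-\vartheta(\Gamma-i)\big)\le1. \tag{5}
$$

*Step 2. Monotone scores.* Take a list $(\mathbf j_1,\dots,\mathbf j_{n-1})$ of labeled points, with graph $\Gamma$. For $\mathbf u\in\mathbb R^{n-1}$, form $\Gamma^{\mathbf u}$ by adding a vertex that is adjacent to position $i$ exactly when $u_i-\eta\,y(\mathbf j_i)>t$. The *score* of the list is

$$
\psi(\mathbf u)=\big[\vartheta(\overline{\Gamma^{\mathbf u}})-\vartheta(\overline\Gamma)\big]-\big[\vartheta(\Gamma^{\mathbf u})-\vartheta(\Gamma)\big],
$$

where a bar denotes the complementary graph. It lies in $[-1,1]$ and is nondecreasing in each $u_i$.

For a labeled point $\mathbf q$, let $\psi^*(\mathbf q)$ be the score at $u_i=\bar g(\mathbf q,\mathbf j_i)-\eta\,y(\mathbf q)$. By monotonicity,

$$
y(\mathbf q)\psi(\mathbf u)\ge y(\mathbf q)\psi^*(\mathbf q)
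\quad\text{whenever } |u_i-\bar g(\mathbf q,\mathbf j_i)|\le\eta\text{ for all }i. \tag{6}
$$

The enlarged graph used in $\psi^*(\mathbf q)$ is exactly the graph (4) of the list with $\mathbf q$ appended.

*Step 3. A random score is correlated with the labels.* Let $\pi$ be any distribution on the labeled points. Put $N=(8r)^4$ and $\gamma=N^{-1/2}$. Draw $\mathbf q_1,\dots,\mathbf q_N$ independently from $\pi$, with labels $y_n$. Let $\Gamma_n$ be the graph of the first $n$ points, and set

$$
a_n=\vartheta(\Gamma_n)-\vartheta(\Gamma_{n-1}),\qquad
b_n=\vartheta(\overline{\Gamma_n})-\vartheta(\overline{\Gamma_{n-1}}).
$$

Apply (5) to the positive cliques of $\Gamma_n$ and to the negative cliques of $\overline{\Gamma_n}$ given by the rectangles. There are at most $r$ of them in total. The first $n$ points are exchangeable, so

$$
\mathbb E\big[a_n\mathbf 1_{y_n=1}+b_n\mathbf 1_{y_n=-1}\big]\le r/n.
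$$

On the other hand, Proposition 2 gives

$$
\sum_{n=1}^N(a_n+b_n)=\vartheta(\Gamma_N)+\vartheta(\overline{\Gamma_N})\ge2\sqrt N.
$$

Since $y_n(b_n-a_n)=a_n+b_n-2a_n\mathbf 1_{y_n=1}-2b_n\mathbf 1_{y_n=-1}$ and $1+\ln N\le4N^{1/4}$, we obtain

$$
\sum_{n=1}^N\mathbb E\,[y_n(b_n-a_n)]\ge2\sqrt N-2r(1+\ln N)\ge\sqrt N. \tag{7}
$$

Here $b_n-a_n=\psi^*(\mathbf q_n)$ for the list $(\mathbf q_1,\dots,\mathbf q_{n-1})$. Choose $n$ uniformly in $[N]$ and draw such a list. By (7), its correlation $\mathbb E_\pi[y\psi^*]$ has mean at least $\gamma$. The correlation is at most one, so it is at least $\gamma/2$ with probability at least $\gamma/2$.

By Proposition 2, we can compute approximations $\hat\psi\in[-1,1]$ within $\gamma/32$ of the scores. Repeated trials therefore find, in expected polynomial time, a list with $\mathbb E_\pi[y\hat\psi^*]\ge\gamma/4$.

*Step 4. Boosting [21].* Put $\beta=\gamma/16$ and $T=\lceil\beta^{-2}\ln(2|Q|)\rceil$. In round $i\le T$, apply Step 3 to the distribution proportional to

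$$
\prod_{i'<i}\big(1-\beta\,y(\mathbf q)\hat\psi^*_{i'}(\mathbf q)\big).
$$

After $T$ rounds, the total weight is at most $|Q|e^{-\beta\gamma T/4}$. Since $1-z\ge e^{-z-z^2}$ for $|z|\le1/2$, every labeled point satisfies

$$
\frac1T\sum_{i=1}^Ty(\mathbf q)\hat\psi_i^*(\mathbf q)\ge\frac\gamma4-\beta-\frac{\ln|Q|}{\beta T}\ge\frac\gamma8.
$$

Averaging the pairs of inputs in (b) gives numbers within $\eta$ of $\bar g(\mathbf q,\mathbf j)$. By (6), the mean computed score on these numbers, multiplied by $y(\mathbf q)$, is at least $\gamma/8-2\gamma/32>0$. Its sign is the required test.

*Step 5. The value.* Construct the test for every integer $t\in[-H,H]$. Return the largest $t$ whose test is positive, or $-H$ if there is none. The test is positive for $t\le g(\mathbf q)-2\eta-4$ and negative for $t\ge g(\mathbf q)+2\eta+4$. This proves (b).

Let $J$ consist of the points in all the lists, so that $|J|\le(2H+1)TN$. The decoding procedure stores only the graphs and labels of the lists and the positions of their entries in $J$. It is deterministic and runs in time polynomial in $r,H,\eta$ and $\log(2|Q|)$. The standard conversion of an algorithm into a circuit gives (a). ♦

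**Proof of Theorem 1.** Take the recursive bipartition of Lemma 2 and put

$$
\bar\kappa=5(3w+1)+1,\qquad \delta=\frac{\epsilon}{7\cdot4^D},\qquad M=\frac{2\bar\kappa\Lambda}{\delta},\qquad r=M^{k\bar\kappa},\qquad H=\frac\Lambda\delta+1.
$$

Note that $4^D\le16d^7$. Reading $f$ to within $\delta/2$ and rounding defines an integer-valued function $g$ with $|g-f/\delta|\le1$. By Lemma 1, $g$ satisfies the hypothesis of Lemma 3 for every set of the bipartition. Draw $m$ samples, with $m$ chosen below.

*Digitizing the inputs.* Put $\zeta=1/(4M(md+1))$. For each $p\in\{0,\dots,md\}$, consider the intervals

$$
[\,j/M+4p\zeta,\ j/M+(4p+1)\zeta\,],\qquad j\in\mathbb Z.
$$

Read the $md$ sample coordinates to within $\zeta$. Each reading is within $\zeta$ of at most one interval, so we can choose $p$ such that no reading is within $\zeta$ of its intervals. These intervals separate $[0,1]$ into *cells* of length at most $1/M$, and every sample coordinate lies in a known cell. A ramp from $0$ to $1$ across an interval is a difference of two ReLUs. The values of the ramps encode the cell in bits.

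*Fitting the samples.* A *context* for $A$ is a point of $[0,1]^{A^c}$ whose coordinates come from samples. Choose $n_0=(Hr\log(2m))^{O(1)}$ so that Lemma 3 gives $|J|\le n_0$ whenever $|Q|\le mn_0^2$.

Let $A$ have height $\ell$ in the bipartition, and let $B$ be a set of at most $n_0^2$ contexts. We construct a circuit that, for every sample $\mathbf x$, receives the cells of $\mathbf x_A$ and returns all values $g(\mathbf x_A,\mathbf b)$, $\mathbf b\in B$, with error at most

$$
\eta_\ell=7\cdot4^\ell-4.
$$

If $B$ is empty, there is nothing to do. If $A=\{i\}$, choose a sample coordinate in each occupied cell and store its values. Moving $x_i$ within a cell changes $f$ by at most $\Lambda/M\le\delta$. The error is therefore at most $3=\eta_0$.

Now let $A$ split into $A_1$ and $A_2$. We apply Lemma 3 twice.

1. Use the cut $A$, the points $(\mathbf x_A,\mathbf b)$ with $\mathbf x$ a sample and $\mathbf b\in B$, and tolerance $2\eta_{\ell-1}+4$. Let $J$ be the resulting set. The inputs $g(\mathbf j_A,\mathbf b)$ are stored constants. The other inputs are $g(\mathbf x_A,\mathbf b')$ for $\mathbf b'\in B'=\{\mathbf j_{A^c}:\mathbf j\in J\}$, and $|B'|\le n_0$.
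2. To supply those inputs, use the cut $A_1$, the points $(\mathbf x_A,\mathbf b')$, and tolerance $\eta_{\ell-1}$. Let $J'$ be the resulting set. The inputs $g(\mathbf x_{A_1},\mathbf j_{A_1^c})$, $\mathbf j\in J'$, involve at most $n_0$ contexts for $A_1$. The inputs $g(\mathbf j_{A_1},\mathbf x_{A_2},\mathbf b')$ involve at most $n_0^2$ contexts for $A_2$.

One recursive call for $A_1$ and one for $A_2$ provide the inputs in item 2. The final error is at most $2(2\eta_{\ell-1}+4)+4=\eta_\ell$. Item 1 keeps the number of contexts from growing with the depth. There are at most $2d-1$ calls, and all evaluations are cross evaluations.

Start with $A=[d]$ and its single empty context, and multiply the output by $\delta$. The result is within $(\eta_D+1)\delta\le\epsilon$ of $f$ at every sample. On bits, $\mathrm{NAND}(u,v)=1-\mathrm{ReLU}(u+v-1)$, so the ramps and the circuit form a ReLU network.

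*Generalization.* The network has a description of at most $P=(dMHr\log(2m))^{C}$ bits. As in [22], a fixed network violating (2) is $\epsilon$-accurate on all samples with probability at most $e^{-\epsilon m}$. The probability that some network with such a description does so is at most $2^{P+1}e^{-\epsilon m}$. Since $P$ is polylogarithmic in $m$, a choice $m=(dMHr/\epsilon)^{O(1)}$ makes this at most $1/10$.

Stopping the algorithm at ten times the bound on its expected running time adds at most $1/10$ to the failure probability. Substituting the values of $M,H,r$ gives the stated bounds. ♦

**Remark 2.** Increasing $m$ and the time limit reduces the failure probability to any $\rho>0$, at a cost polynomial in $1/\rho$.

## 4. The complexity of training on DAGs of large width

A lower bound needs some complexity assumption. If $\mathrm P=\mathrm{NP}$, a small circuit fitting the samples could be found for every DAG of bounded in-degree. We assume the existence of local pseudorandom generators, as in [23,24].

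**Assumption 2.** There are a constant $\lambda\ge2$ and maps $\mathsf G:\{0,1\}^s\to\{0,1\}^{s^2}$, one for each $s$, in which each output bit depends on at most $\lambda$ input bits. No polynomial-size circuit family distinguishes the image of a uniform seed from a uniform string with advantage better than $s^{-\omega(1)}$.

Output length $s^{1+\alpha}$, for any fixed $\alpha>0$, gives an equivalent assumption by composition and truncation.

Let $\mathcal G^+$ be the DAG of the functions

$$
g_0\Big(c_0f(\mathbf x)+\sum_{i=1}^dc_ig_i(x_i)\Big),
$$

where $f$ has DAG $\mathcal G$. It adds $d+1$ univariate nodes and one linear node. In a link that uses a new node, both paths pass through the linear node. Hence $w(\mathcal G^+)\le w(\mathcal G)+1$.

**Theorem 2.** *Under Assumption 2, there are constants $c_*>0$ and $w_0$ with the following property. Let $\mathcal G$ be any DAG with no marked nodes and with width $w\ge w_0$. There is a $\Lambda$ such that the conclusion below holds both for $\mathcal F(\mathcal G,\Lambda)$ with cross evaluations and for $\mathcal F(\mathcal G^+,\Lambda)$ with free evaluations.*

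*For every polynomial-time training algorithm, there are arbitrarily small $\epsilon$ and corresponding $f,\mu$ on which, with probability at least $1/2$, both the number of evaluations and the size of the returned network exceed $\epsilon^{-c_*\log w}$.*

We first show that large width forces a rich system of paths. A *strand* is a directed path starting at an input, possibly a single node. A *wiring* is a collection of strands, each assigned to one of four *lanes*, such that strands in the same lane are node-disjoint. A node *sees* a strand if one of its parents lies on that strand. Two strands *meet* if some node sees both. In particular, strands with a common node meet.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If $h\ge2$ and $w(\mathcal G)>C_0h^7$, then $\mathcal G$ has a wiring partitioned into $h$ nonempty groups such that each group is connected under the meeting relation and every two groups contain a pair of meeting strands.*

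**Proof.** Let $C_1$ be the constant of Proposition 3 and put $m=2C_1h^6+1$. If $C_0$ is large enough, Proposition 1(b) gives a set $Y$ of $hm$ inputs with

$$
\kappa(Z)\ge\min\{|Y\cap Z|,|Y\setminus Z|\}\qquad\text{for all }Z\subseteq[d]. \tag{8}
$$

*A backbone.* Choose one child of each non-output node. The resulting paths from $Y$ form a tree rooted at the output. List $Y$ in depth-first order. For each two consecutive elements, take their tree paths up to, but excluding, their first common node. Put the earlier path in lane 3 and the later one in lane 4. These two strands meet.

A node on a lane-3 strand has the start of that strand as the last element of $Y$ in its subtree. Hence the lane-3 strands are disjoint, and likewise for lane 4. Divide $Y$ into consecutive blocks $Y_1,\dots,Y_h$ of size $m$. The backbone strands starting in $Y_a$ form a connected set, and every element of $Y_a$ starts one of them.

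*Chains between blocks.* In $\mathcal D$, identify each input $i$ with $i'$ and delete loops. Call the result $\mathcal D^*$. For $a<a'$, we claim that $\mathcal D^*$ contains $m$ disjoint directed paths from $Y_a$ to $Y_{a'}$.

Otherwise, Menger's theorem gives a separator $\Sigma$ with $|\Sigma|<m$. Let $Z$ consist of $Y_a$ and all inputs reached from $Y_a$ by paths avoiding $\Sigma$. Then $Z\cap Y_{a'}=\emptyset$, and every link for $Z$, viewed as a path in $\mathcal D^*$, meets $\Sigma$. The links counted by $\kappa(Z)$ remain disjoint in $\mathcal D^*$, since inputs occur only as initial vertices in $Z$ and as final vertices outside $Z$. Thus $\kappa(Z)<m$, contradicting (8).

Each of the $m$ paths is a sequence of links, in which consecutive links share an input. Its strands form a connected set, which we call a *chain*. Chains coming from disjoint paths of $\mathcal D^*$ fit into two lanes, one for the first paths of their links and one for the second paths.

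*Two cases.* We now argue as in [17]. Say that two chains *cross* if they share a node of $\mathcal G$. Suppose that the families for two different pairs of blocks have more than $2C_1h^2m$ crossing pairs between them. By Proposition 3, their bipartite crossing graph has a $K_h$ minor. Put one family in lanes 1, 2 and the other in lanes 3, 4, without the backbone. The branch sets of the minor give the groups, and unused chains are discarded.

Otherwise, choose one chain from each family, independently and uniformly. The probability that some two chosen chains cross is at most $h^4\cdot2C_1h^2/m<1$. Take a choice with no crossings and put it in lanes 1, 2. Let group $a$ consist of the backbone strands starting in $Y_a$ and the chosen chains from $Y_a$ to $Y_{a'}$ for $a'>a$. These groups have the required properties. ♦

The next lemma uses such a wiring to check arbitrary pairwise constraints. It is essential that the exponent in $\tau$ does not depend on $\mathcal G$ or $h$.

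**Lemma 5.** *Fix a DAG $\mathcal G$ with no marked nodes and a wiring as in Lemma 4. Fix a finite set $S$ and a map $P:S^h\to\{0,1\}$. There is a $\Lambda$ such that the following holds for all large $n$, with $\tau=(4n)^{-5}$.*

*There are a grid $\mathcal X=\prod_i\mathcal X_i$, with $\mathcal X_i\subset\tau\mathbb Z\cap[0,1]$, and an injection $\mathbf z\mapsto\mathbf x(\mathbf z)$ from $[n]^h$ to $\mathcal X$. For any relations $E_{aa'}\subseteq[n]^2$, $a<a'$, and any maps $\sigma_a:[n]\to S$, some $f\in\mathcal F(\mathcal G,\Lambda)$ with values in $[0,\tau]$ satisfies:*

*(a) $f(\mathbf x(\mathbf z))=\tau P(\sigma_1(z_1),\dots,\sigma_h(z_h))$ if $(z_a,z_{a'})\in E_{aa'}$ for all $a<a'$;*

*(b) $f=0$ at all other points of $\mathcal X$;*

*(c) $f$ is constant within distance $\tau/4$ of each point of $\mathcal X$, in the maximum norm.*

**Proof.** A *status* is a subset of $[h]\times S$ or an error symbol $\bot$. Encode the $K$ possible statuses by $0,\dots,K-1$, with $0$ for the empty set. Let $n\ge K$ and $b=4n$. A *word* is an integer

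$$
u=y_0+y_1b+y_2b^2+y_3b^3+y_4b^4,\qquad 0\le y_0<K,\quad 0\le y_1,\dots,y_4\le n.
$$

Digit $y_0$ is a status, and digit $y_l$ for $l\ge1$ belongs to lane $l$.

At input $i$, allow the words with $y_0=0$ in which $y_l\in[n]$ if a lane-$l$ strand starts at $i$, and $y_l=0$ otherwise. Let $\mathcal X_i$ be these words multiplied by $\tau$. Points of $\mathcal X$ thus correspond to assignments of values in $[n]$ to the strands. Let $\mathbf x(\mathbf z)$ assign $z_a$ to every strand of group $a$.

We first define the nodes on tuples of words. If a lane-$l$ strand contains $v$, then $v$ copies digit $l$ from its predecessor on that strand. Otherwise it sets that digit to zero. The node also checks the strands that it sees:

- every value must be nonzero;
- values from the same group must be equal;
- values from groups $a<a'$ must satisfy $E_{aa'}$.

Its status is $\bot$ if a check fails or a parent has status $\bot$. Otherwise its status is the union of its parents' statuses and the pairs $(a,\sigma_a(y))$, for all values $y$ that it sees in each group $a$. The output node returns $1$ if its status has the form $\{(a,s_a):a\in[h]\}$ with $P(s_1,\dots,s_h)=1$, and returns $0$ otherwise.

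Every node reaches the output. By Lemma 4, all checks pass exactly when each group carries a single value and these values satisfy all relations. This gives (a) and (b), up to the scale $\tau$.

It remains to bound the features independently of $n$. Suppose that the highest position in which words $u,u'$ differ is $l^*$, with digit difference $\Delta\ge1$. Lower digits contribute at most $b^{l^*}/3$ to $|u-u'|$, so $|u-u'|\ge\frac23\Delta b^{l^*}$. For $l<l^*$, we have $nb^l\le b^{l^*}/4$. Each map $u\mapsto y_lb^l$ is therefore 2-Lipschitz on words. Statuses differ by less than $K$, and distinct tuples of words are at least one apart. Every node is thus $(8+K)$-Lipschitz.

Make each node constant within distance $1/4$ of each tuple of words, which at most doubles its Lipschitz constant. Extend it to all of $\mathbb R^{d_v}$ by McShane's theorem. Clip its values to $[0,b^5]$, or to $[0,1]$ at the output, and scale all signals by $\tau=b^{-5}$.

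The nodes can now be given unit hypercubes as domains, and their Lipschitz constants are at most $16+2K$. All sensitivities are at most $(16+2K)^{|\mathcal G|}$. This gives $\Lambda$ and (c). ♦

**Proof of Theorem 2.** We hide pseudorandom bits behind a validity check, an idea of Angluin and Kharitonov [13]. The bits come from the tree construction of [25]. Let $c$ be the largest integer with $C_0\lambda^{7(c+1)}<w$. For large $w$, we have $c\ge1$ and $c=\Omega(\log w)$. The DAG and $c$ are fixed, and $s$ tends to infinity through powers of two.

*A pseudorandom table.* Split $\mathsf G(\xi)$ into $s$ blocks $\mathsf G_1(\xi),\dots,\mathsf G_s(\xi)$ of length $s$. For $\mathbf t\in[s]^c$, let

$$
\omega_\xi(\mathbf t)=\text{the first bit of }\ \mathsf G_{t_c}\circ\cdots\circ\mathsf G_{t_1}(\xi).
$$

The whole table is generated by polynomially many applications of $\mathsf G$. Replace their outputs by uniform strings one at a time, starting from the initial seed. Each replacement changes the acceptance probability of a polynomial-size circuit negligibly. For uniform $\xi$, the table $\omega_\xi$ is thus indistinguishable from a uniform table.

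*The target function.* Trace the bit $\omega_\xi(\mathbf t)$ back to the seed. This gives a complete $\lambda$-ary tree of depth $c$, with $h\le\lambda^{c+1}$ vertices. Label a vertex at depth $j<c$ by $(t_{c-j},p)$ if it represents bit $p$ of $\mathsf G_{t_{c-j}}\circ\cdots\circ\mathsf G_{t_1}(\xi)$. Label a leaf by $(1,p)$ if it represents $\xi_p$. There are $n=s^2$ possible labels.

The label of an internal vertex determines its Boolean gate and the positions $p$ of its children. A labeling $\mathbf z$ arises from some $\mathbf t$ exactly when the following conditions hold:

- the root has $p=1$, and the leaves have first entry $1$;
- vertices of equal depth have equal first entries;
- each child has the position prescribed by its parent.

These are pairwise constraints that do not depend on $\xi$. Their solutions $\mathbf z(\mathbf t)$ correspond bijectively to $\mathbf t\in[s]^c$.

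Let $\sigma_a$ return the gate at an internal vertex and the bit $\xi_p$ at a leaf. Let $P$ evaluate the resulting formula. Neither $S$ nor $P$ depends on $s$. Lemmas 4 and 5 give $f_\xi\in\mathcal F(\mathcal G,\Lambda)$ such that

$$
f_\xi(\mathbf x_{\mathbf t})=\tau\,\omega_\xi(\mathbf t),\qquad \mathbf x_{\mathbf t}=\mathbf x(\mathbf z(\mathbf t)),
$$

and $f_\xi=0$ elsewhere on $\mathcal X$. Let $\mu$ be uniform on the points $\mathbf x_{\mathbf t}$, and put $\epsilon=\tau/4=\Theta(s^{-10})$.

Cross evaluations stay in $\mathcal X$, so each can be answered from at most one bit of the table. For $\mathcal G^+$, use instead

$$
F_\xi(\mathbf x)=\max\Big\{0,\ f_\xi(\mathbf x)-4\sum_{i=1}^d\operatorname{dist}(x_i,\mathcal X_i)\Big\}.
$$

Its features are bounded independently of $s$, and we enlarge $\Lambda$ accordingly. It agrees with $f_\xi$ on $\mathcal X$ and vanishes at distance at least $\tau/4$ from $\mathcal X$. By Lemma 5(c), every free evaluation of $F_\xi$ can also be answered from at most one bit of the table.

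*A distinguisher.* Put $W=\epsilon^{-c/21}$, so that $W^2\log s=o(s^c)$. Given any table $\omega$, run the training algorithm up to its polynomial time bound, answering evaluations from $\omega$ as above. Accept if both of the following hold.

1. The returned network, thresholded at $\tau/2$ on the points $\mathbf x_{\mathbf t}$, agrees with at least $3/4$ of the table.
2. The algorithm made at most $W$ evaluations, or the network has size at most $W$.

This test is implemented by randomized circuits of size polynomial in $s$.

Let $\omega$ be uniform. After at most $W=o(s^c)$ evaluations, the unread bits are still independent and uniform. By Hoeffding's inequality, the probability of achieving item 1 with so few evaluations is $e^{-\Omega(s^c)}$. By Proposition 4, networks of size at most $W$ produce only $2^{O(W^2\log s)}$ patterns on the points $\mathbf x_{\mathbf t}$. The probability that any of these patterns satisfies item 1 is also $e^{-\Omega(s^c)}$.

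The test therefore accepts $\omega_\xi$ with probability $o(1)$ as well. On $\omega_\xi$, however, (2) implies item 1 with probability at least $2/3$. So item 2 fails with probability at least $2/3-o(1)$. For every large $s$, some seed $\xi$ then gives the conclusion. ♦

**Theorem 3.** *Suppose that Assumption 2 holds. Let $\mathscr G$ be any family of DAGs with bounded in-degree and no marked nodes. The following are equivalent.*

*(i) The interaction width is bounded on $\mathscr G$.*

*(ii) One polynomial-time algorithm trains all classes $\mathcal F(\mathcal G,\Lambda)$, $\mathcal G\in\mathscr G$, with cross evaluations.*

*(iii) One polynomial-time algorithm trains all classes $\mathcal F(\mathcal G^+,\Lambda)$, $\mathcal G\in\mathscr G$, with free evaluations.*

*The implications from (i) do not need Assumption 2.*

**Proof.** Theorem 1 and the bound $w(\mathcal G^+)\le w(\mathcal G)+1$ show that (i) implies (ii) and (iii). Conversely, suppose that an algorithm in (ii) or (iii) runs in time $O((|\mathcal G|\Lambda/\epsilon)^p)$. If the width is unbounded, fix $\mathcal G\in\mathscr G$ with $w(\mathcal G)\ge w_0$ and $c_*\log w(\mathcal G)>p$. Theorem 2 gives a contradiction as $\epsilon\to0$. ♦

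**Remark 3.** For a fixed DAG of in-degree two, Theorem 2 of [1] approximates the hard functions above uniformly with $O(1/\epsilon)$ parameters. If the width is large and Assumption 2 holds, no polynomial-time algorithm in the settings of Theorem 2 always finds such networks. This remains true for the weaker error criterion (2).

## 5. Training ReLU networks for ODEs and control systems

Consider

$$
\dot{\mathbf y}=\mathbf f(\mathbf y),\qquad \mathbf y(0)=\mathbf x,\qquad \mathbf f:[0,1]^d\to\mathbb R^d, \tag{9}
$$

with solution $\boldsymbol\phi(t;\mathbf x)$. The parameters of a control input are included as states with zero derivative. Variables absent from a component of $\mathbf f$ can be attached to a final linear node with coefficient zero. No assumption is made on the width of the flow itself.

**Theorem 4.** *Fix $k$ and $w$. Suppose that each component $f_i$ belongs to $\mathcal F(\mathcal G_i,\Lambda)$, where $\mathcal G_i$ is known and satisfies the hypotheses of Theorem 1. Let $L,T$ be given positive integers. Suppose that $\mathbf f$ is $L$-Lipschitz in the maximum norm, and that trajectories from the support of $\mu$ remain in $[1/4,3/4]^d$ up to time $T$.*

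*From samples of $\mu$ and free evaluations of $\mathbf f$, one can compute a ReLU network that, with probability at least $2/3$, satisfies*

$$
\mu\{\mathbf x:\ \|\boldsymbol\phi(T;\mathbf x)-\boldsymbol\phi^{NN}(\mathbf x)\|_\infty>\epsilon\}\le\epsilon.
$$

*The time is polynomial in $\sum_i|\mathcal G_i|$, $\Lambda$ and $e^{LT}/\epsilon$.*

**Proof.** A learned vector field could drive the state away from the distribution on which it was trained. We prevent this by rounding to randomly shifted grids.

Choose an integer $K\ge T$ and a reciprocal integer $\eta$, with $K$ and $1/\eta$ polynomially bounded, such that

$$
e^{LT}\big(L\Lambda T^2/K+2(K+1)\eta\big)\le\min\{\epsilon,1/8\}. \tag{10}
$$

Put $h=T/K$ and $\epsilon'=\epsilon\eta/(200d(K+1))$. Choose $\theta_0,\dots,\theta_K$ independently and uniformly among the multiples of $\epsilon'$ in $[0,\eta)$. Let $\rho_j$ round each coordinate down to $\theta_j+\eta\mathbb Z$. Let $\tilde{\mathbf x}$ and $\tilde{\mathbf f}$ be readings of $\mathbf x$ and $\mathbf f$ to within $\epsilon'$, and define

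$$
\mathbf y_0=\rho_0(\tilde{\mathbf x}),\qquad \mathbf y_{j+1}=\rho_{j+1}\big(\mathbf y_j+h\tilde{\mathbf f}(\mathbf y_j)\big). \tag{11}
$$

The initial error is at most $2\eta$. Each step multiplies the error by at most $1+hL$ and adds at most $L\Lambda h^2+2\eta$. By (10), the iterates stay in $[1/8,7/8]^d$, and $\mathbf y_K$ is within $\epsilon$ of $\boldsymbol\phi(T;\mathbf x)$.

Call $\mathbf x$ *bad* if some number rounded in (11) is within $4\epsilon'$ of its grid. The argument of $\rho_j$ is independent of $\theta_j$, so the expected measure of the bad set is at most $9d(K+1)\epsilon'/\eta$. By Markov's inequality, its measure is at most $\epsilon/2$ with probability at least $9/10$.

With the shifts fixed, let $\nu$ be the law of $\mathbf y_j$, where $\mathbf x\sim\mu$ and $j$ is uniform in $\{0,\dots,K-1\}$. We can sample $\nu$ by running (11). Apply Theorem 1 and Remark 2 to each component, with distribution $\nu$, accuracy $\epsilon'$ and failure probability $1/(10d)$. If all these runs succeed, then outside a set of initial states of measure $dK\epsilon'\le\epsilon/2$, the network $\mathbf f^{NN}$ is $\epsilon'$-accurate at all of $\mathbf y_0,\dots,\mathbf y_{K-1}$.

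Define $\boldsymbol\phi^{NN}$ by (11), with $\mathbf x$ and $\mathbf f^{NN}$ in place of $\tilde{\mathbf x}$ and $\tilde{\mathbf f}$. Replace $\rho_j$ by a continuous piecewise linear staircase that agrees with it at all points of $[0,1]$ at distance at least $\epsilon'$ from its grid. This is a ReLU network of polynomial size.

Outside the two exceptional sets, induction on $j$ shows that each staircase argument differs from the one in (11) by at most $2\epsilon'$. It is therefore rounded to the same point, and $\boldsymbol\phi^{NN}(\mathbf x)=\mathbf y_K$. ♦

**Remark 4.** In [1], the domain of attraction is studied through the finite-horizon function $\bar V(\mathbf x)=\tanh(\alpha z(T,\mathbf x))$, where $\dot z=U(\mathbf y)$. Suppose that the augmented system satisfies the hypotheses of Theorem 4 after scaling. Composing the trained network for $z$ with a piecewise linear approximation of $\tanh(\alpha\,\cdot)$ then trains $\bar V$ in the sense of (2), at an additional cost polynomial in $\alpha$.

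## 6. Conclusions

For a known DAG with unknown Lipschitz nodes of bounded input dimension, bounded interaction width makes training possible in polynomial time, for every data distribution. Under the local pseudorandom generator assumption, it is also necessary when all nodes are general and evaluations are made at recombinations of the data. The positive result covers the power system model of [1] and, given evaluations of the vector field, its finite-horizon trajectories.

Several questions remain. The training exponent lies between a constant multiple of $\log w$, conditionally, and $O(kw)$. The algorithm has a large polynomial running time, and its networks are larger than those whose existence is proved in [1]. For free evaluations, we have proved the lower bound for $\mathcal G^+$, and it remains open for $\mathcal G$ itself. The lower bound does not classify arbitrary DAGs with nodes known to be linear, and the algorithm requires the DAG to be known.

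## Appendix

The following published results are used without proof.

**Proposition 1** (*Oum and Seymour [26]*). *Let $\kappa$ be an integer-valued function on the subsets of $[d]$ that satisfies (3).*

*(a) For fixed $w$, if its branch-width is at most $w$, a tree of width at most $3w+1$ can be found in polynomial time, given an oracle for $\kappa$.*

*(b) If its branch-width exceeds an integer $t\ge0$, there is a set $Y$ of size $t$ such that $\kappa(Z)\ge\min\{|Y\cap Z|,|Y\setminus Z|\}$ for all $Z\subseteq[d]$.*

**Proposition 2** (*Lovász [27]; Grötschel, Lovász and Schrijver [28]*). *For a graph $\Gamma$ on $n$ vertices, let*

$$
\vartheta(\Gamma)=\max\sum_{i=1}^n\langle\mathbf v_0,\mathbf v_i\rangle^2,
$$

*where $\mathbf v_0,\dots,\mathbf v_n$ are unit vectors in a Euclidean space and $\mathbf v_i\perp\mathbf v_j$ whenever $i,j$ are adjacent. Then $\vartheta(\Gamma)\vartheta(\overline\Gamma)\ge n$. The number $\vartheta(\Gamma)$ can be computed deterministically to within $\gamma$ in time polynomial in $n$ and $\log(1/\gamma)$.*

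**Proposition 3** (*Kostochka [29]; Thomason [30]; weak form*). *There is an absolute integer $C_1$ such that every graph with $n$ vertices and more than $C_1h^2n$ edges has a $K_h$ minor.*

**Proposition 4** (*Goldberg and Jerrum [31], with Sauer's lemma*). *A thresholded ReLU architecture with $W$ parameters has VC dimension $O(W^2)$. In a fixed input dimension, there are $2^{O(W\log W)}$ architectures of size at most $W$. Hence all networks of size at most $W$ produce at most $2^{O(W^2\log N)}$ patterns on any $N\ge2$ points.*
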